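\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Bessel--Legendre passivity conditions for linear port-Hamiltonian systems with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Haskouki and Gernandt gave a Wirtinger-based linear matrix inequality (LMI) for the passivity of port-Hamiltonian delay systems and proposed to refine it by Bessel--Legendre inequalities. We determine what all orders of this refinement achieve together, for the colocated output and an input matrix of full column rank. Feasibility at any order requires a delay-independent LMI of the port variables and an energy inequality. For stable, strictly passive systems, the strict versions of these two conditions are also sufficient. As a consequence, a strictly passive system with $q$ delays is certified once its port damping is multiplied by $\sqrt2\,q+1$, and there are scalar systems that need a factor arbitrarily close to $q$. Every order fails for a three-state system with one delay. If the matrix in the storage function may be indefinite, then all strictly passive systems are certified precisely when there is one delay, or one port and rationally independent delays.
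\end{abstract}

\section{Introduction}

A linear port-Hamiltonian (pH) system is passive by construction, because its Hamiltonian is a storage function. This is lost when transport or communication introduces delayed states, and a storage function then has to be found among functionals of the history. We consider systems
\begin{align}
\label{eq:sys}
\dot x(t)=(J-R)Hx(t)+\sum_{i=1}^qZ_iHx(t-\tau_i)+Bu(t),\qquad y(t)=B^\top Hx(t),
\end{align}
with real $n\times n$ matrices $J=-J^\top$, $R\ge0$, $H>0$ and $Z_i$. Throughout, $B\in\R^{n\times m}$ has rank $m$ and $0<\tau_1<\dots<\tau_q$.

Delay-independent passivity conditions were given in \cite{NL}. In \cite{BHU,AFJS} they are shown to characterize passivity with respect to a storage function of prescribed form. El Haskouki and Gernandt \cite[Theorem 2.3]{EG1} obtained a delay-dependent LMI for \eqref{eq:sys} from the Wirtinger inequality. They noted in \cite[Remark 2.4]{EG1} that the Bessel--Legendre inequalities of \cite{SG} improve it. The resulting LMIs of order $N$ are worked out in \cite{EG2}, together with examples in which a higher order succeeds and a lower one fails. These delay-dependent conditions are only shown to be sufficient.

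For stability with one delay there is a converse. Bajodek, Seuret and Gouaisbaut \cite{BSG} proved that every exponentially stable system satisfies a Bessel--Legendre LMI of sufficiently high order. One might expect the same for passivity. We show that this is false, identify the obstructions, and measure the loss.

We call a system \emph{certified} if the LMI of some order is feasible with positive semi-definite matrices, as in \cite{EG1}. We call it \emph{weakly certified} if the matrix $\mathcal P$ that weights the state and its moments is allowed to be indefinite. Our results are the following.
\begin{itemize}
\item A weakly certified system satisfies a delay-independent LMI that involves only the port variables. A certified system also satisfies an energy inequality. No sharper integral inequality can remove these conditions (Theorem~\ref{thm:nec}).
\item For strictly passive systems (Definition~\ref{def:strict}), the strict versions of these conditions are sufficient (Theorem~\ref{thm:suf}).
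\item Every strictly passive system is weakly certified after its port damping is multiplied by $\sqrt2\,q$. For the delays $h,2h,\dots,qh$ the optimal factor is exactly $q$. Requiring $\mathcal P\ge0$ raises the factor by at most one (Theorem~\ref{thm:factor}).
\item All strictly passive systems with given delays and $m$ ports are weakly certified if and only if $q=1$, or $m=1$ and the delays are rationally independent (Corollary~\ref{cor:complete}). With $\mathcal P\ge0$ this fails even for $q=m=1$ (Proposition~\ref{prop:single}).
\end{itemize}

Section~\ref{sec:limit} contains the necessary and the sufficient conditions. Section~\ref{sec:factor} treats the damping factor, and Section~\ref{sec:examples} gives three examples.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ norms in time and for operator norms, and $j$ for the imaginary unit. For a polynomial $p$ on $[-\tau_i,0]$, $|p|$ is its $L^2$ norm on that interval. The history at time $t$ is $x_t(\theta)=x(t+\theta)$, $\theta\in[-\tau_q,0]$. The delay operator is $(S_av)(t)=v(t-a)$.

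\section{Passivity conditions of arbitrary order}
\label{sec:limit}

The system is \emph{passive} if there is a functional $\mathcal S\ge0$ with $\mathcal S(0)=0$ such that
\begin{align}
\label{eq:diss}
\mathcal S(x_{t_1})-\mathcal S(x_{t_0})\le\int_{t_0}^{t_1}y^\top u\dd t,\qquad 0\le t_0\le t_1,
\end{align}
for all $C^1$ initial histories and all locally square integrable inputs.

Replace $x$ by $UH^{1/2}x$ and $(u,y)$ by $(Tu,T^{-\top}y)$, with $U$ orthogonal and $T$ invertible. This changes neither the supply $y^\top u$ nor the class of functionals used below. We may therefore assume
\[
H=I_n,\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad x=\begin{bmatrix}y\\ \eta\end{bmatrix}.
\]
A subscript $\eta$ denotes the last $n-m$ components of a vector. We define the \emph{port damping} and the delayed port gains by
\[
D=B^\top RB,\qquad E_i=B^\top Z_iB .
\]
For $\zeta=(x,w_1,\dots,w_q)\in\R^{n(q+1)}$, where $w_i$ stands for $x(t-\tau_i)$, write
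\[
(J-R)x+\sum_{i=1}^qZ_iw_i=\begin{bmatrix}f(\zeta)\\ g(\zeta)\end{bmatrix}.
\]
The system then reads $\dot y=f(\zeta)+u$, $\dot\eta=g(\zeta)$.

\subsection{The LMI of order $N$ and strict passivity}

Given a history $\phi$ and $N\ge0$, let $p_i$ be the orthogonal projection of $\phi$ in $L^2(-\tau_i,0)$ onto the $\R^n$-valued polynomials of degree less than $N$. We identify polynomials with their vectors of Legendre coefficients and put $\xi=(\phi(0),p_1,\dots,p_q)$. For a symmetric matrix $\mathcal P$ and $\Theta_i,\Omega_i,\Gamma_i\ge0$ let
\begin{align}
\label{eq:SN}
\mathcal S_N(\phi)=\xi^\top\mathcal P\xi+\sum_{i=1}^q\int_{-\tau_i}^0\Big[\phi^\top\Theta_i\phi+\tau_i(\theta+\tau_i)\big(\phi^\top\Omega_i\phi+\phi'^\top\Gamma_i\phi'\big)\Big]\dd\theta .
\end{align}
For any $x$, $w_i$ and $p_i$, define the polynomial $p_i^\sharp$ of degree at most $N$ by requiring
\begin{align}
\label{eq:sharp}
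\int_{-\tau_i}^0r\,p_i^\sharp\dd\theta=r(0)x-r(-\tau_i)w_i-\int_{-\tau_i}^0r'p_i\dd\theta
\end{align}
for all scalar polynomials $r$ of degree at most $N$. Let $p_i^\flat$ be its projection onto degree less than $N$. Along a solution, $p_i^\sharp$ is the projection of $x_t'$ and $\dot p_i=p_i^\flat$.

With the abbreviations $\dot x=(f(\zeta)+u,g(\zeta))$ and $\dot\xi=(\dot x,p_1^\flat,\dots,p_q^\flat)$, the LMI of order $N$ requires that, for all $\zeta$, $p_1,\dots,p_q$ and $u$,
\begin{align}
\label{eq:LMI}
\begin{split}
2\xi^\top\mathcal P\dot\xi&+\sum_{i=1}^q\Big[x^\top\Theta_ix-w_i^\top\Theta_iw_i+\tau_i^2\big(x^\top\Omega_ix+\dot x^\top\Gamma_i\dot x\big)\Big]\\
&-\sum_{i=1}^q\tau_i\int_{-\tau_i}^0\big(p_i^\top\Omega_ip_i+p_i^{\sharp\top}\Gamma_ip_i^\sharp\big)\dd\theta\ \le\ y^\top u .
\end{split}
\end{align}
The derivative of $\mathcal S_N$ along a solution equals the left-hand side with $x_t,x_t'$ in place of $p_i,p_i^\sharp$ in the last integral. By Bessel's inequality, \eqref{eq:LMI} implies \eqref{eq:diss}. For $N=1$, \eqref{eq:LMI} is the condition of \cite[Theorem 2.3]{EG1} for the colocated output. For $\Omega_i=0$ it is the passivity case of \cite[Proposition 2]{EG2}.

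\begin{definition}
The system is \emph{certified} if, for some $N$, \eqref{eq:LMI} has a solution with $\mathcal P,\Theta_i,\Omega_i,\Gamma_i\ge0$. It is \emph{weakly certified} if this holds with $\mathcal P\ge0$ relaxed to $\mathcal S_N\ge0$.
\end{definition}

Indefinite matrices $\mathcal P$ are also admitted in the stability result \cite{BSG}. Let
\[
\Delta(s)=sI_n-(J-R)-\sum_{i=1}^qZ_ie^{-s\tau_i},
\]
with blocks $\Delta_{kl}$ according to $x=(y,\eta)$. The transfer function is $G=B^\top\Delta^{-1}B$, and
\[
G(s)^{-1}=sI_m+K(s),\qquad K(s):=\Delta_{11}(s)-sI_m-\Delta_{12}(s)\Delta_{22}(s)^{-1}\Delta_{21}(s).
\]

\begin{definition}
\label{def:strict}
The system is \emph{strictly passive} if it is exponentially stable and there is $c>0$ with $G(j\omega)+G(j\omega)^*\ge c(1+\omega^2)^{-1}I_m$ for all $\omega\in\R$.
\end{definition}

This is the usual strict positive realness for systems without feedthrough. It excludes systems with $G(0)=0$, such as the oscillators in \cite{EG1}.

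\begin{lemma}
\label{lem:strict}
The system is strictly passive if and only if $\det\Delta_{22}(s)\ne0$ for $\operatorname{Re}s\ge0$ and there is $c>0$ with $K(j\omega)+K(j\omega)^*\ge2cI_m$ for all $\omega$. In this case it is passive, all solutions with zero initial history satisfy
\begin{align}
\label{eq:margin}
\tfrac12|y(T)|^2+c\int_0^T|y|^2\dd t\le\int_0^Ty^\top u\dd t,\qquad T>0,
\end{align}
and
\begin{align}
\label{eq:Phi}
\Phi(\omega):=D-\tfrac12\sum_{i=1}^q\big(E_ie^{-j\omega\tau_i}+E_i^\top e^{j\omega\tau_i}\big)
\end{align}
satisfies $\Phi(\omega)\ge cI_m$ for all $\omega$. In particular, its mean value $D$ is positive definite.
\end{lemma}

\begin{proof}
Let the system be strictly passive. Then $G$ is bounded and analytic on $\operatorname{Re}s\ge0$, so $G+G^*>0$ there by Poisson's formula. Hence $\det\Delta_{22}=\det\Delta\,\det G\ne0$. On the imaginary axis we have $K+K^*=G^{-*}(G+G^*)G^{-1}$, and $(1+\omega^2)\|G(j\omega)\|^2$ is bounded. This gives the bound on $K+K^*$.

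Conversely, under the stated conditions $K$ is bounded and analytic on $\operatorname{Re}s\ge0$, so $K+K^*\ge2cI_m$ there. Thus $\det\Delta=\det\Delta_{22}\det(sI_m+K)\ne0$, which means exponential stability. On the axis, $G+G^*\ge2cG^*G\ge c'(1+\omega^2)^{-1}I_m$ for some $c'>0$.

The equation for $\eta$ with input $y$ is exponentially stable. For an initial history $\phi$, the signal $-f(\zeta)$ is therefore the causal response of $K$ to $y$ plus a function $r_\phi\in L^2(0,\infty)$ that depends linearly on $\phi$ alone. Plancherel's theorem, applied to $y$ truncated to $[0,T]$, gives
\[
\int_0^Ty^\top u\dd t\ge\tfrac12|y(T)|^2-\tfrac12|y(0)|^2+c\|y\|^2_{L^2(0,T)}-\|r_\phi\|\,\|y\|_{L^2(0,T)} .
\]
For $\phi=0$ this is \eqref{eq:margin}. It also shows that the available storage $\sup_{T,u}\big(-\int_0^Ty^\top u\dd t\big)$ is finite and vanishes at $\phi=0$. Hence it is a storage function \cite{W72}.

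Finally, $\frac12(K+K^*)(j\omega)-\Phi(\omega)\to0$ as $\omega\to\infty$. Since $\Phi$ is almost periodic, each of its values is a limit of its values along a sequence $\omega\to\infty$. Thus $\Phi\ge cI_m$.
\end{proof}

\subsection{Necessary conditions}

The first obstruction is the \emph{port LMI} in symmetric $m\times m$ matrices $Y_1,\dots,Y_q$,
\begin{align}
\label{eq:port}
\begin{bmatrix}D-\sum_{i=1}^qY_i&-\frac12\begin{bmatrix}E_1&\dots&E_q\end{bmatrix}\\[1mm] -\frac12\begin{bmatrix}E_1&\dots&E_q\end{bmatrix}^\top&\diag(Y_i)_{i=1}^q\end{bmatrix}\ge0 .
\end{align}
This is the delay-independent condition of \cite{BHU} and \cite[Example 3.1]{AFJS} for the system obtained by deleting $\eta$. The second is the \emph{energy inequality}
\begin{align}
\label{eq:energy}
\tfrac12|y(T)|^2+\sum_{i=1}^q\int_{T-\tau_i}^Tx^\top\Theta_ix\dd t+c\int_0^T|y|^2\dd t\le\int_0^Ty^\top u\dd t,
\end{align}
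required for all $T>0$ and all solutions with zero initial history.

Both can be expressed by the quadratic form
\[
\sigma(\zeta)=-y^\top f(\zeta)-\sum_{i=1}^q\big(x^\top\Theta_ix-w_i^\top\Theta_iw_i\big).
\]
Let $V=(\operatorname{ran}B)^{q+1}$. The matrix in \eqref{eq:port} with $Y_i=B^\top\Theta_iB$ represents $\sigma$ on $V$. Inequality \eqref{eq:energy} says that $\int_0^T\sigma(\zeta)\dd t\ge c\int_0^T|y|^2\dd t$.

\begin{theorem}
\label{thm:nec}
Suppose that a functional \eqref{eq:SN}, with $\mathcal P$ symmetric and $\Theta_i,\Omega_i,\Gamma_i\ge0$, satisfies \eqref{eq:diss}. Then $Y_i=B^\top\Theta_iB$ solves \eqref{eq:port}. If $\mathcal P\ge0$, then also \eqref{eq:energy} holds with $c=0$.
\end{theorem}

\begin{proof}
Take a $C^1$ history $\phi$ and a constant input $u$. The right derivative of \eqref{eq:diss} at time zero is \eqref{eq:LMI} with $\phi,\phi'$ in the last integral. Since $u$ is arbitrary, the nonnegative term quadratic in $u$ must vanish. Thus $\Gamma_iB=0$, as observed in \cite[Remark 2.4]{EG1}. The terms linear in $u$ then give $2\xi^\top\mathcal P(Bu,0,\dots,0)=y^\top u$.

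The map $\phi\mapsto\xi$ is onto. Indeed, let $a^\top\phi(0)+\sum_i\int_{-\tau_i}^0r_i^\top\phi\dd\theta=0$ for all $\phi$, with vector polynomials $r_i$. As the delays are distinct, we find successively that $r_q,\dots,r_1$ and $a$ vanish. Consequently
\begin{align}
\label{eq:P}
\xi^\top\mathcal P\xi=\tfrac12|y|^2+\chi^\top\mathcal P'\chi,\qquad\chi=(\eta,p_1,\dots,p_q),
\end{align}
for some symmetric $\mathcal P'$.

Now fix $\zeta\in V$ and choose histories with values in $\operatorname{ran}B$ such that $\phi(0)=x$, $\phi(-\tau_i)=w_i$ and $\phi\to0$ in $L^2$. Then $\chi\to0$ and $\dot\xi$ stays bounded, so $2\xi^\top\mathcal P\dot\xi\to y^\top(f(\zeta)+u)$. The last integral in \eqref{eq:LMI} tends to zero, because $\Gamma_i\phi'=0$. The terms with factor $\tau_i^2$ are nonnegative. In the limit we obtain $\sigma(\zeta)\ge0$, which is \eqref{eq:port}.

If $\mathcal P\ge0$, then $\mathcal P'\ge0$. Hence $\mathcal S_N(x_T)$ is at least the left-hand side of \eqref{eq:energy} with $c=0$, and \eqref{eq:diss} completes the proof.
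\end{proof}

The hypothesis is the dissipation inequality itself. The conclusion therefore holds however the integrals in the derivative of $\mathcal S_N$ are estimated.

\subsection{Sufficient conditions}

In this subsection the system is strictly passive. We regard \eqref{eq:LMI} as a dissipation inequality for a finite-dimensional system in which the $w_i$ are free inputs. A similar point of view is taken for stability LMIs in \cite{ZKT}. We use the following classical result.

\begin{lemma}[{Willems \cite[Theorems 1--3]{W71}}]
\label{lem:willems}
Let $\dot\chi=\mathcal A\chi+\mathcal Bv$ be finite-dimensional and controllable, and let $W(\chi,v)$ be a quadratic form. If $\int_0^TW\dd t\ge0$ for all $T$ and all trajectories with $\chi(0)=\chi(T)=0$, then there is a symmetric $\mathcal P'$ with $2\chi^\top\mathcal P'(\mathcal A\chi+\mathcal Bv)\le W(\chi,v)$ for all $\chi,v$. If $\int_0^TW\dd t\ge0$ whenever $\chi(0)=0$, then one can take $\mathcal P'\ge0$.
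\end{lemma}

To treat both cases at once, let $\II$ be either $\R$ or $(-\infty,0]$. Let $\mathcal T$ be the space of signals $\zeta=(x,S_{\tau_1}x,\dots,S_{\tau_q}x)$ with $y\in L^2(\II)$, $\eta\in H^1(\II)$ and $\dot\eta=g(\zeta)$. By Lemma~\ref{lem:strict}, the causal convolution $\mathcal K$ with transfer function $\Delta_{22}^{-1}$ is bounded from $L^2(\II)$ to $H^1(\II)$. Hence each $y\in L^2(\II)$ determines exactly one $\zeta\in\mathcal T$, and $\|\zeta\|\le C\|y\|$.

A \emph{relaxed trajectory} of order $N$ is a solution of
\begin{align}
\label{eq:relaxed}
\dot\eta=g(\zeta)+d,\qquad\dot p_i=p_i^\flat,\quad i=1,\dots,q,
\end{align}
with state $\chi=(\eta,p_1,\dots,p_q)\in H^1(\II)$ and input $(y,w_1,\dots,w_q,d)\in L^2(\II)$. The auxiliary input $d$ serves to make \eqref{eq:relaxed} controllable. We measure a relaxed trajectory by
\[
\mathcal E^2=\|\zeta\|^2+\sum_{i=1}^q\big(\|p_i\|^2+\|p^\sharp_{i,\eta}\|^2\big).
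\]

For $h>0$ let $\Pi$ be the orthogonal projection in $L^2(\II)$ that averages over each cell $((k-1)h,kh]$, $k\in\mathbb Z$. For $a,b\ge0$ we have
\begin{align}
\label{eq:proj}
\|(I-\Pi)v\|\le h\|\dot v\|,\qquad\|(S_a-S_b)\Pi\|,\ \|\Pi(S_a-S_b)\|\le2\sqrt{|a-b|/h}.
\end{align}
The first bound is Poincar\'e's inequality on each cell. For the second on $\R$, a shift by $|s|\le h$ changes a step function only on a part of length $|s|$ of each cell, and there by the difference of two neighbouring values. For $|s|>h$ the bound is trivial. The third follows by taking adjoints. On $(-\infty,0]$, extend by zero and restrict.

The next lemma says that, at high order, the slow part of a relaxed trajectory almost obeys the true delays, and its fast part almost lies in the port directions.

\begin{lemma}
\label{lem:split}
There is a constant $C$, depending only on the system, with the following property. For each $\delta\in(0,1)$ there is $h>0$ such that, for all sufficiently large $N$, every relaxed trajectory satisfies
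\[
\dist(\Pi\zeta,\mathcal T)+\dist\big((I-\Pi)\zeta,L^2(\II,V)\big)\le C\big(\delta\mathcal E+\|d\|\big).
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on the system.

\emph{Step 1: the fast part.} Let $r_i(\theta)=(-\theta/\tau_i)^k$, with $k\ge1$ so large that $|r_i|\le\delta$ for all $i$. For $N\ge k$, \eqref{eq:sharp} gives
\[
w_i=-\int_{-\tau_i}^0r_ip_i^\sharp\dd\theta-a_i,\qquad a_i:=\int_{-\tau_i}^0r_i'p_i\dd\theta .
\]
By \eqref{eq:relaxed} and \eqref{eq:sharp}, $\dot a_i=r_i'(0)x-r_i'(-\tau_i)w_i-\int r_i''p_i\dd\theta$. So $\|\dot a_i\|\le C_\delta\mathcal E$, with $C_\delta\ge1$ independent of $N$. If $h\le\delta/C_\delta$, then \eqref{eq:proj} yields
\begin{align}
\label{eq:fast}
\|(I-\Pi)w_{i,\eta}\|\le2\delta\mathcal E,\qquad\|(I-\Pi)\eta\|\le C\big(\delta\mathcal E+\|d\|\big).
\end{align}
This bounds the second distance.

By Dirichlet's theorem on simultaneous approximation, we can fix $h\le\delta/C_\delta$ such that each $\tau_i$ is within $\delta^2h$ of a nonnegative integer multiple of $h$. Shifts by such multiples commute with $\Pi$. Hence \eqref{eq:proj} gives
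\begin{align}
\label{eq:comm}
\|\Pi S_{\tau_i}-S_{\tau_i}\Pi\|\le4\delta .
\end{align}

\emph{Step 2: the errors $e_i=w_i-S_{\tau_i}x$.} Fix $i$ and drop the index. Put $b=\delta^2h$ and $L=\tau+b$. Let $\kappa$ equal $1/b$ on $[-L,-\tau]$ and zero elsewhere. Choose a polynomial $r$ within distance $\delta$ of $\kappa$ in $L^2(-L-\tau,0)$, and let $N>\deg r$. For $t\in\II$ and $s\le0$, \eqref{eq:relaxed} and \eqref{eq:sharp} give
\[
\frac{\mathrm d}{\mathrm ds}\int_{-\tau}^0r(s+\theta)\,p(t+s)(\theta)\dd\theta=r(s)x(t+s)-r(s-\tau)w(t+s).
\]
Integration over $s\in[-L,0]$ leads to
\[
\int_{-L}^0\big[r(s)x(t+s)-r(s-\tau)w(t+s)\big]\dd s=\int_{-\tau}^0\big[r(\theta)p(t)(\theta)-r(\theta-L)p(t-L)(\theta)\big]\dd\theta .
\]
If $r$ is replaced by $\kappa$, the right-hand side becomes zero and the left-hand side becomes $-\bar e(t)$, where $\bar e=\frac1b\int_0^bS_se\dd s$. By the Cauchy--Schwarz inequality,
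\[
|\bar e(t)|\le\delta\big(\|x\|_{L^2(t-L,t)}+\|w\|_{L^2(t-L,t)}+|p(t)|+|p(t-L)|\big).
\]
Since $L\le\tau+1$, we get $\|\bar e\|\le C\delta\mathcal E$. Moreover, $\|\Pi(e-\bar e)\|\le2\delta\|e\|$ by \eqref{eq:proj}. Therefore
\begin{align}
\label{eq:err}
\|\Pi e_i\|\le C\delta\mathcal E .
\end{align}

\emph{Step 3: the slow part.} Let $\tilde\zeta\in\mathcal T$ be determined by $\tilde y=\Pi y$, and put $z=B(I-\Pi)y$. Subtracting the equations for $\eta$ and $\tilde\eta$ gives
\[
\eta-\tilde\eta=\mathcal K\big[g(z,S_{\tau_1}z,\dots,S_{\tau_q}z)+g(0,e_1,\dots,e_q)+d\big].
\]
For $v\in L^2(\II)$, the function $(I-\Pi)v$ has a primitive that vanishes at the grid points and has norm at most $h\|v\|$. As $\mathcal K$ commutes with differentiation and is bounded from $L^2$ to $H^1$, it follows that $\|\mathcal K(I-\Pi)\|\le Ch$. Also, $\mathcal K$ commutes with delays, and $\Pi$ commutes with constant matrices. Splitting $e_i=\Pi e_i+(I-\Pi)e_i$ and using \eqref{eq:err}, we find $\|\eta-\tilde\eta\|\le C(\delta\mathcal E+\|d\|)$. By \eqref{eq:fast}, a bound of the same form holds for $\Pi x-\tilde x$. By \eqref{eq:comm} and \eqref{eq:err}, it also holds for
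\[
\Pi w_i-S_{\tau_i}\tilde x=\Pi e_i+(\Pi S_{\tau_i}-S_{\tau_i}\Pi)x+S_{\tau_i}(\Pi x-\tilde x).
\]
This bounds the first distance.
\end{proof}

\begin{theorem}
\label{thm:suf}
Let the system be strictly passive. Let $\Theta_i\ge0$ be such that \eqref{eq:port} holds strictly for $Y_i=B^\top\Theta_iB$.
\begin{itemize}
\item[(a)] The system is weakly certified.
\item[(b)] If, in addition, \eqref{eq:energy} holds with some $c>0$, then the system is certified.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\II=\R$ in (a) and $\II=(-\infty,0]$ in (b), and let $Q(\zeta)=\int_\II\sigma(\zeta)\dd t$. By the strict port LMI, $Q$ is coercive on $L^2(\II,V)$.

It is also coercive on $\mathcal T$. In (a), the terms with $\Theta_i$ cancel, and $Q(\zeta)\ge c\|y\|^2$ follows from Lemma~\ref{lem:strict} and Plancherel's theorem. In (b), every smooth $y$ with bounded support in $\II$ is, up to a time shift, the output of a solution with zero history, namely for $u=\dot y-f(\zeta)$. So $Q(\zeta)\ge c\|y\|^2$ follows from \eqref{eq:energy} by density.

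A bounded quadratic form that is coercive on a subspace $\mathcal U$ satisfies $Q(v)\ge c'\|v\|^2-C'\dist(v,\mathcal U)^2$ for all $v$, with some $c',C'>0$. Since $\Pi$ is an orthogonal projection acting componentwise, $Q(\zeta)=Q(\Pi\zeta)+Q((I-\Pi)\zeta)$. For $\delta$, $h$ and $N$ as in Lemma~\ref{lem:split}, all relaxed trajectories therefore satisfy
\[
Q(\zeta)\ge c_1\|\zeta\|^2-C_1\big(\delta^2\mathcal E^2+\|d\|^2\big),
\]
where $c_1,C_1>0$ do not depend on $\delta$, $h$ or $N$.

Choose $\varepsilon>0$ with $\varepsilon\sum_i\tau_i^2(|x|^2+|g(\zeta)|^2)\le\frac{c_1}2|\zeta|^2$ for all $\zeta$. Then choose $\delta$ with $C_1\delta^2\le\min(c_1/2,\varepsilon\tau_1)$, and finally $N$. The quadratic form
\[
W=\sigma(\zeta)-\varepsilon\sum_{i=1}^q\tau_i^2\big(|x|^2+|g(\zeta)|^2\big)+\varepsilon\sum_{i=1}^q\tau_i\big(|p_i|^2+|p^\sharp_{i,\eta}|^2\big)+C_1|d|^2
\]
satisfies $\int_\II W\dd t\ge0$ along all relaxed trajectories. After a time shift and extension by zero, this gives the first integral hypothesis of Lemma~\ref{lem:willems} in case (a), and the second in case (b).

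The system \eqref{eq:relaxed} is controllable by the Hautus test. A left eigenvector that annihilates the input matrix has no $\eta$-component, because of $d$. By \eqref{eq:sharp}, its other components are vector polynomials $r_i$ with $r_i'=-\lambda r_i$ and $r_i(-\tau_i)=0$, so they vanish too.

Lemma~\ref{lem:willems} now gives $\mathcal P'$ with $2\chi^\top\mathcal P'\dot\chi\le W$. Define $\mathcal P$ by \eqref{eq:P} and set
\[
\Omega_i=\varepsilon I_n,\qquad\Gamma_i=\varepsilon\diag(0,I_{n-m}).
\]
For $d=0$, the inequality $2\chi^\top\mathcal P'\dot\chi\le W$ is \eqref{eq:LMI}. In case (b) we have $\mathcal P\ge0$. In case (a), $\mathcal S_N(x_t)$ is nonincreasing for $u=0$ and tends to zero by exponential stability. Hence $\mathcal S_N\ge0$.
\end{proof}

\begin{corollary}
\label{cor:special}
\begin{itemize}
\item[(a)] A strictly passive system with $E_1=\dots=E_q=0$ is certified.
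\item[(b)] If $m=n$, then the system is weakly certified if and only if \eqref{eq:port} is feasible. In this case it is certified at order zero.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:suf} and \eqref{eq:margin} with $\Theta_i=\varepsilon BB^\top$ and small $\varepsilon>0$. In (b), necessity is Theorem~\ref{thm:nec}. For sufficiency take $\mathcal P=\frac12I_n$, $\Theta_i=Y_i$ and $\Omega_i=\Gamma_i=0$.
\end{proof}

\begin{remark}
The certificate in Theorem~\ref{thm:suf} uses both the weights $\Omega_i$ and the singular weights $\Gamma_i$ admitted in \cite{EG1}. The functional in \cite{EG2} has $\Omega_i=0$, so only our necessary conditions and lower bounds apply to it. The proof gives no explicit bound on $N$.
\end{remark}

\section{Damping needed for a passivity certificate}
\label{sec:factor}

Given a system $\Sigma$ and $\gamma\ge1$, let $\Sigma_\gamma$ be the system with input $v$ obtained by the feedback $u=v-(\gamma-1)Dy$. It is a pH system with port damping $\gamma D$ and the same $E_i$. It is strictly passive if $\Sigma$ is, because $K$ is replaced by $K+(\gamma-1)D$. We ask how large $\gamma$ has to be before the LMIs detect passivity.

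\begin{lemma}
\label{lem:reduce}
Fix $m$, the delays $\tau=(\tau_1,\dots,\tau_q)$, and $\gamma\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma_\gamma$ is weakly certified for every strictly passive $\Sigma$ with $m$ ports and delays $\tau$.
\item[(ii)] Whenever $E_1,\dots,E_q\in\R^{m\times m}$ give $\Phi\ge0$ in \eqref{eq:Phi} with $D=I_m$, the port LMI \eqref{eq:port} is feasible with $D=\gamma I_m$.
\end{itemize}
If they hold, then $\Sigma_{\gamma+1}$ is certified for every such $\Sigma$.
\end{lemma}

\begin{proof}
Assume (i), and let $E_i$ be as in (ii). For $\varepsilon>0$, the system with $n=m$, $J=0$, $R=(1+\varepsilon)I_m$ and $Z_i=E_i$ is strictly passive by Lemma~\ref{lem:strict}. By Theorem~\ref{thm:nec}, \eqref{eq:port} is feasible with $D=\gamma(1+\varepsilon)I_m$. Every solution satisfies $0\le Y_i\le D$, so we can pass to the limit $\varepsilon\to0$.

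Assume (ii), and let $\Sigma$ be strictly passive. By Lemma~\ref{lem:strict}, $\Phi-\varepsilon D\ge0$ for small $\varepsilon>0$. A congruence and (ii) show that \eqref{eq:port} is feasible with $\gamma(1-\varepsilon)D$ in place of $D$. Adding a small multiple of $I_m$ to each $Y_i$ gives a strict solution for $\gamma D$. Theorem~\ref{thm:suf}(a) with $\Theta_i=BY_iB^\top$ yields (i).

These matrices satisfy $\sum_iY_i\le\gamma D$. For the same state trajectory, the supply of $\Sigma_{\gamma+1}$ exceeds that of $\Sigma$ by $\gamma\int_0^Ty^\top Dy\dd t$. Hence \eqref{eq:margin} for $\Sigma$ implies \eqref{eq:energy} for $\Sigma_{\gamma+1}$, and Theorem~\ref{thm:suf}(b) applies.
\end{proof}

The set of $\gamma\ge1$ satisfying (ii) is closed, by the same compactness argument. Let $\rho_m(\tau)$ be its smallest element and $\rho(\tau)=\sup_m\rho_m(\tau)$. Thus $\rho(\tau)$ is the least factor that makes all strictly passive systems with delays $\tau$ weakly certified. Let $\rho^+(\tau)$ be the infimum of the factors that make them all certified.

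\begin{theorem}
\label{thm:factor}
For all delays $\tau$ we have $\rho(\tau)\le\rho^+(\tau)\le\rho(\tau)+1$. Moreover:
\begin{itemize}
\item[(a)] $\sqrt q\le\rho(\tau)\le\sqrt2\,q$.
\item[(b)] If all delays lie in $\{h,2h,\dots,Lh\}$, then $\rho(\tau)\le L$. For $\tau=(h,2h,\dots,qh)$ we have $\rho_m(\tau)=q$ for every $m$.
\item[(c)] If no sum $\tau_i+\tau_k$, with $i=k$ allowed, is one of the delays, then $\rho(\tau)\le\sqrt{2q}$.
\end{itemize}
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:reduce}. For the upper bounds, put $C_i=-E_i/2$ and suppose that
\[
\Phi(\omega)=I+\sum_{i=1}^q\big(C_ie^{-j\omega\tau_i}+C_i^\top e^{j\omega\tau_i}\big)\ge0 .
\]
The port LMI with $D=\gamma I$ holds as soon as there are symmetric $X_i,Y_i$ with
\begin{align}
\label{eq:XY}
\begin{bmatrix}X_i&C_i\\C_i^\top&Y_i\end{bmatrix}\ge0\quad\text{for all }i,\qquad\sum_{i=1}^q(X_i+Y_i)\le\gamma I .
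\end{align}

\emph{Upper bound in (a).} There is a permutation $\pi$ such that no sum $\tau_i+\tau_{\pi(i)}$ is a delay. To see this, choose $\pi(1),\dots,\pi(q)$ in this order. At step $i$, the $q-i$ delays larger than $\tau_i$ exclude at most $q-i$ indices, and $i-1$ indices are used. So one index remains.

Let $k=\pi(i)$, $a\in\R^m$ and $z(\omega)=a-C_i^\top a\,e^{j\omega\tau_i}-C_ka\,e^{-j\omega\tau_k}$. The frequency $\tau_i+\tau_k$ does not occur in $\Phi$, so the mean value of $z^*\Phi z$ is $|a|^2-|C_i^\top a|^2-|C_ka|^2$. It is nonnegative. Summing over $i$ gives
\begin{align}
\label{eq:squares}
\sum_{i=1}^q\big(|C_i^\top a|^2+|C_ia|^2\big)\le q|a|^2 .
\end{align}
The matrices $X_i=(C_iC_i^\top)^{1/2}$ and $Y_i=(C_i^\top C_i)^{1/2}$ satisfy the first condition in \eqref{eq:XY}, by the singular value decomposition. For $|a|=1$,
\[
a^\top\sum_{i=1}^q(X_i+Y_i)a\le\sum_{i=1}^q\big(|C_i^\top a|+|C_ia|\big)\le\sqrt{2q}\,\sqrt q .
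\]

\emph{Proof of (c).} Take $z=a-\sum_i(C_i^\top a\,e^{j\omega\tau_i}+C_ia\,e^{-j\omega\tau_i})$. No difference of two distinct numbers $\pm\tau_i$ is a frequency of $\Phi$. The same computation gives \eqref{eq:squares} with $|a|^2$ on the right, and hence the factor $\sqrt{2q}$.

\emph{Upper bound in (b).} By the matrix Fej\'er--Riesz theorem \cite{Ros}, a positive semi-definite trigonometric matrix polynomial of degree at most $L$ factors as $\Phi=F^*F$ with $F(\omega)=\sum_{l=0}^LF_le^{-j\omega lh}$. Thus $\sum_lF_l^*F_l=I$, and $C_i=\sum_{l=0}^{L-k}F_l^*F_{l+k}$ if $\tau_i=kh$. Let $X_i$ and $Y_i$ be the entrywise real parts of $\sum_{l\le L-k}F_l^*F_l$ and $\sum_{l\ge k}F_l^*F_l$. The block matrix in \eqref{eq:XY} is then the real part of a Gram matrix. Each index $l$ occurs in at most $L-l$ of the $X_i$ and at most $l$ of the $Y_i$. So \eqref{eq:XY} holds with $\gamma=L$.

\emph{Lower bounds.} Let $E_i=\alpha_iU_i$ with $\alpha_i\ge0$ and symmetric orthogonal $U_i$. Evaluate \eqref{eq:port} with $D=\gamma I$ at $(a,U_1a,\dots,U_qa)$ and sum over an orthonormal basis of vectors $a$. The traces of $Y_i$ and $U_iY_iU_i$ cancel, which leaves
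\begin{align}
\label{eq:lower}
\gamma\ge\sum_{i=1}^q\alpha_i .
\end{align}
For (b), take $U_i=-I$ and $\alpha_i=2(1-\frac i{q+1})$. Then $\sum_i\alpha_i=q$, and $\Phi$ is the Fej\'er kernel,
\begin{align}
\label{eq:fejer}
\Phi(\omega)=\frac1{q+1}\Big|\sum_{l=0}^qe^{j\omega lh}\Big|^2I\ge0 .
\end{align}
For (a), take $\alpha_i=1/\sqrt q$ and pairwise anticommuting $U_i$. Such matrices exist: from a family $U_1,\dots,U_k$ one obtains the larger family consisting of the $\diag(U_i,-U_i)$ and $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Then $\big(\sum_i\cos(\omega\tau_i)U_i\big)^2\le qI$, so $\Phi\ge0$, and $\sum_i\alpha_i=\sqrt q$.
\end{proof}

\begin{corollary}
\label{cor:complete}
All strictly passive systems with $m$ ports and delays $\tau$ are weakly certified if and only if $q=1$, or $m=1$ and the delays are linearly independent over $\mathbb Q$.
\end{corollary}

\begin{proof}
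We have to decide when $\rho_m(\tau)=1$. For $q=1$ this holds by Theorem~\ref{thm:factor}(b). For $q,m\ge2$, the example with two anticommuting $2\times2$ matrices, padded with zeros, gives $\rho_m(\tau)\ge\sqrt2$.

Let $m=1$. By \eqref{eq:lower} and the choice $Y_i=|E_i|/2$, the port LMI is feasible exactly if $D\ge\sum_i|E_i|$. For independent delays, Kronecker's theorem gives $\inf\Phi=D-\sum_i|E_i|$, so $\rho_1(\tau)=1$. Otherwise $\sum_in_i\tau_i=0$ for some integers $n_i$ that are not all even. Choose signs $s_i$ with $\prod_is_i^{n_i}=-1$. Then $(e^{j\omega\tau_i})_i$ stays away from $(s_i)_i$, so $\mu=\sup_\omega\sum_is_i\cos\omega\tau_i$ lies in $(0,q)$. The choice $E_i=s_i/\mu$ shows that $\rho_1(\tau)\ge q/\mu>1$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Two cases of the matrix problem in Lemma~\ref{lem:reduce}(ii) are known. For $q=1$ it is Ando's theorem on the numerical radius \cite{Ando}. For rationally independent delays it is a form of the complex matrix cube problem \cite{BNR}, and the bounds $\sqrt q$ and $\sqrt{2q}$ appear in dilation theory \cite{Passer,GPSS}. The linear growth in Theorem~\ref{thm:factor} comes from additive relations between the delays. The permutation $\pi$ is a matching in the sense of \cite{AFKL}.
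\item[(b)] We have shown that $q\le\sup_\tau\rho(\tau)\le\sqrt2\,q$. We do not know whether the factor $\sqrt2$ can be removed for $q\geq 2$ by a general argument.
\end{itemize}
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{A scalar system with delayed damping}

Consider
\[
\dot x(t)=-rx(t)-2\sum_{i=1}^q\Big(1-\frac i{q+1}\Big)x(t-ih)+u(t),\qquad y=x .
\]
By \eqref{eq:fejer} and Lemma~\ref{lem:strict}, this system is strictly passive for $r>1$. By Corollary~\ref{cor:special}(b) and \eqref{eq:lower}, it is weakly certified only for $r\ge q$. For instance,
\[
\dot x(t)=-\tfrac32x(t)-\tfrac43x(t-h)-\tfrac23x(t-2h)+u(t),\qquad y=x,
\]
is strictly passive for every $h>0$, and has no storage function \eqref{eq:SN} of any order.

\subsection{A two-port system with arbitrary delays}

The previous example relies on an exact relation between the delays. No such relation is needed for
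\[
\dot x(t)=-rx(t)+\begin{bmatrix}1&0\\0&-1\end{bmatrix}x(t-\tau_1)+\begin{bmatrix}0&1\\1&0\end{bmatrix}x(t-\tau_2)+u(t),\qquad y=x .
\]
Here $\Phi\ge(r-\sqrt2)I_2$, while \eqref{eq:lower} requires $r\ge2$. For $\sqrt2<r<2$ the system is therefore strictly passive for all delays and weakly certified for none. Both properties persist under small changes of $J$, $R$, $Z_1$ and $Z_2$, since the data for which \eqref{eq:port} is feasible form a closed set.

\subsection{A system with one delay and one port}

The last example shows that the energy inequality is a separate obstruction. Let $\mu_1=9$, $\mu_2=9000$ and
\[
k(s)=\frac{(s+1)(s+1000)}{(s+9)(s+9000)}=1-\sum_{l=1}^2\frac{b_l^2}{s+\mu_l}.
\]
Both residues of $k$ are negative, so this defines $b_1,b_2>0$. Consider
\begin{align}
\label{eq:single}
\dot y=-z+b_1\eta_1+b_2\eta_2+u,\qquad\dot\eta_l=-\mu_l\eta_l+b_lz,\qquad z(t)=y(t)+\tfrac12y(t-\tau).
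\end{align}
This is \eqref{eq:sys} with $H=I_3$, $J=0$, $B=(1,0,0)^\top$ and
\[
R=\begin{bmatrix}1&-b_1&-b_2\\-b_1&\mu_1&0\\-b_2&0&\mu_2\end{bmatrix},\qquad Z_1=-\tfrac12RBB^\top .
\]
We have $R>0$, because the Schur complement $1-\sum_lb_l^2/\mu_l$ equals $k(0)=1/81$.

\begin{proposition}
\label{prop:single}
The system \eqref{eq:single} is strictly passive and weakly certified for every $\tau>0$. It is not certified for any $\tau\ge20$.
\end{proposition}

\begin{proof}
Here $\Delta_{22}=\diag(s+\mu_1,s+\mu_2)$ and $K(s)=k(s)(1+\frac12e^{-s\tau})$. For $\omega\ge0$,
\[
\arg k(j\omega)=\Big(\arctan\omega-\arctan\frac\omega9\Big)+\Big(\arctan\frac\omega{1000}-\arctan\frac\omega{9000}\Big).
\]
Each bracket lies in $[0,\arcsin\frac45]$. The second is at most $0.1$ for $\omega\le100$, and the first is at most $0.1$ for $\omega\ge100$. Hence $|\arg k(j\omega)|\le1.03<\pi/3$. The factor $1+\frac12e^{-j\omega\tau}$ has argument at most $\pi/6$ in modulus, and $|K(j\omega)|\ge1/162$. Thus $\operatorname{Re}K(j\omega)$ has a positive lower bound. Lemma~\ref{lem:strict} and Corollary~\ref{cor:complete} give the first assertion.

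Suppose that the system is certified, and apply Theorem~\ref{thm:nec}. Since $D=1$ and $E_1=-\frac12$, the port LMI gives $Y_1(1-Y_1)\ge1/16$, so $Y_1\ge1/16$. Choose $\psi\ne0$ in the span of $\sin(\nu\pi t/\tau)$, $\nu=1,2,3$, on $[0,\tau]$, such that $\int_0^\tau e^{\mu_lt}\psi(t)\dd t=0$ for $l=1,2$. Starting from zero history, choose the input so that
\[
y(t)=\psi(t)\quad\text{on }[0,\tau],\qquad y(t)=-\tfrac12\psi(t-\tau)\quad\text{on }[\tau,2\tau].
\]
Then $z=\psi$ on $[0,\tau]$, and $z$, $\eta_1$ and $\eta_2$ vanish on $[\tau,2\tau]$. For $T=2\tau$ and $c=0$, the left-hand side of \eqref{eq:energy} is $Y_1\|\psi\|^2/4\ge\|\psi\|^2/64$.

To bound the right-hand side, note that
\[
\operatorname{Re}k(j\omega)=k(0)+\sum_{l=1}^2\frac{b_l^2}{\mu_l}\,\frac{\omega^2}{\omega^2+\mu_l^2}\le\frac{1+\omega^2}{81}.
\]
Since $y(2\tau)=0$, Plancherel's theorem for $\psi$ extended by zero gives
\[
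\int_0^{2\tau}yu\dd t=\int_0^\tau\psi\,(\psi-b_1\eta_1-b_2\eta_2)\dd t\le\frac{\|\psi\|^2+\|\dot\psi\|^2}{81}\le\frac{1+9\pi^2/\tau^2}{81}\,\|\psi\|^2 .
\]
For $\tau\ge20$ this is less than $\|\psi\|^2/64$, a contradiction.
\end{proof}

\section{Conclusion}

For strictly passive pH systems with colocated output, we have characterized the reach of the Bessel--Legendre extension of the LMI in \cite{EG1}, up to the difference between strict and non-strict inequalities. There are two obstructions. The energy inequality is caused by the constraint $\mathcal P\ge0$, and relaxing this constraint makes the conditions complete for one delay. The port LMI is caused by the form of the storage function and survives every order and every integral inequality. In the worst case it costs a factor between $q$ and $\sqrt2\,q$ in the port damping. The exact constant, bounds on the order, and sufficient conditions for systems with $G(0)=0$ remain open.

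\end{document}
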